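# THE LIMIT OF THE MODIFIED EXTRAGRADIENT METHOD AS A FUNCTION OF ITS PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size $\lambda$ and a constant weight $\alpha$, the modified extragradient method of Ceng and Huang converges weakly to a fixed point of a strict pseudo-contraction $S$ that solves the variational inequality for a monotone Lipschitz mapping $A$, provided such a point exists. We ask how the limit depends on $(\lambda,\alpha)$. It is norm continuous along each line $(1-\alpha)/\lambda=\text{const}$, and jointly continuous if $A$ or $I-S$ is 3-monotone. In infinite dimensions it can be discontinuous otherwise. On a compact arc of parameters along which $(1-\alpha)/\lambda$ is injective, we determine exactly which mappings occur as the limit, as the Hilbert space and the data vary. Those with finite-dimensional range are the mappings whose coordinates are differences of bounded semicontinuous functions. The subsets of the arc that occur as the set of strong convergence are exactly the $G_\delta$ sets.

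2020 *Mathematics Subject Classification*: Primary 47J25, 47H09; Secondary 47J20, 26A21.

*Key words and phrases*: Modified extragradient method, Strict pseudo-contraction, Monotone mapping, Dependence on parameters, Fejér monotonicity, Semicontinuous function.

## 1. INTRODUCTION

All Hilbert spaces below are real, and $C$ stands for a nonempty closed convex subset of a Hilbert space $H$, with metric projection $P_C$.

**Definition 1.1.** We call $A:C\to H$

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;

(ii) *$m$-inverse strongly monotone*, where $m>0$, if $\langle Ax-Ay,x-y\rangle\ge m\|Ax-Ay\|^2$ for all $x,y\in C$;

(iii) *3-monotone* if $\langle Ax,x-y\rangle+\langle Ay,y-w\rangle+\langle Aw,w-x\rangle\ge0$ for all $x,y,w\in C$.

Adding three subgradient inequalities shows that the gradient of a convex function is 3-monotone.

**Definition 1.2.** Let $0\le\kappa<1$. We call $S:C\to C$

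(i) a *$\kappa$-strict pseudo-contraction* if $I-S$ is $\frac{1-\kappa}{2}$-inverse strongly monotone, that is,
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C;$$

(ii) *firmly nonexpansive* if $I-S$ is $1$-inverse strongly monotone.

Let $F(S)$ be the fixed point set of $S$. Let $\Omega(A,C)$ be the solution set of the variational inequality for $A$, consisting of those $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$.

Korpelevich's extragradient method [10] finds a point of $\Omega(A,C)$, and Mann's method finds a point of $F(S)$ (see [11]). Nadezhkina and Takahashi [13] combined the two for nonexpansive $S$. For strict pseudo-contractions the following is known.

**Theorem 1.3.** (Ceng and Huang [5, Theorem 3.3]). *Suppose that $A:C\to H$ is monotone and $k$-Lipschitz, that $S:C\to C$ is a $\kappa$-strict pseudo-contraction, and that $\mathcal F:=F(S)\cap\Omega(A,C)\neq\emptyset$. Starting from $x_0\in C$, put*
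$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nt_n+(1-\alpha_n)St_n,\end{cases}\tag{1}$$
*where $\{\lambda_n\}$ and $\{\alpha_n\}$ stay in compact subsets of $(0,1/k)$ and $(\kappa,1)$, respectively. Then $\|x_n-q\|$ is nonincreasing for every $q\in\mathcal F$, and $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

Weak convergence of such methods cannot in general be improved to strong convergence. This was shown by Genel and Lindenstrauss [6] for Mann's method and by Hundal [8] for alternating projections; recent examples are in [2, 3]. For the extragradient method, residual rates are known [4], as are finite-horizon bounds on the effect of changing $x_0$ [16]. Comparisons between different discretizations of a single monotone operator are classical [9, 14].

The process (1), however, has two operators and a separate parameter for each. We ask which point of $\mathcal F$ it selects as these parameters vary. We are not aware of earlier work on this question.

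Fix $k$ and $\kappa$. By a *problem* we mean data $(H,C,A,S,x_0)$ as in Theorem 1.3. For
$$\gamma=(\lambda,\alpha)\in\Lambda:=(0,1/k)\times(\kappa,1),$$
let $x_n(\gamma)$ be the iterates with $\lambda_n\equiv\lambda$ and $\alpha_n\equiv\alpha$, and let $z(\gamma)$ be their weak limit. Put
$$d(\gamma)=\lim_{n\to\infty}\|x_n(\gamma)-z(\gamma)\|^2,\qquad \beta=1-\alpha,\qquad \theta(\gamma)=\beta/\lambda .$$
The convergence is strong exactly when $d(\gamma)=0$. We call the level sets of $\theta$ *rays*. Continuity of $z$ always refers to the norm of $H$.

**Definition 1.4.** Let $T$ be a metric space and $E$ a Hilbert space. A pair of bounded mappings $f:T\to E$ and $\varphi:T\to[0,\infty)$ is *admissible* if, for each $\xi\in T$ and $\varepsilon>0$, all $\zeta$ in some neighborhood of $\xi$ satisfy
$$\varphi(\zeta)+\|f(\zeta)-q\|^2\le\varphi(\xi)+\|f(\xi)-q\|^2+\varepsilon\qquad\text{for all }q\in f(T).\tag{2}$$

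We prove that $(z,d)$ is always admissible and is continuous on every ray. It is continuous on all of $\Lambda$ if $A$ or $I-S$ is 3-monotone, and hence for Korpelevich's method and for Mann's method taken separately.

Our main result is a converse. On a compact arc that meets each ray at most once, every admissible pair is the pair $(z,d)$ of some problem. For example, given $\lambda$ and a compact interval of weights, there is a single problem with the following behavior on that interval. The iterates converge strongly to $0$ when $\alpha$ is irrational, and they converge only weakly, to a solution of norm $1/j$, when $\alpha=i/j$ in lowest terms.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Recall that
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad x\in H,\ y\in C.\tag{3}$$
We also use the demiclosedness principle [1] in the following form: if $T:H\to H$ is inverse strongly monotone, $u_n\rightharpoonup u$ and $Tu_n\to0$, then $Tu=0$.

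Given a problem, put $B=I-S$ and $m_0=(1-\kappa)/2$. Since $A$, $B$ and $P_C$ are Lipschitz, each $x_n(\gamma)$ is continuous in $\gamma$.

Parts (i) and (ii) of the next lemma describe the extragradient step as an inexact proximal step, as in Monteiro and Svaiter [12]. The rest is the basic estimate of [5], with the terms that are discarded there retained.

**Lemma 2.1.** *Fix a problem and $q\in\mathcal F$. For $\gamma\in\Lambda$ put*
$$v_n=(x_n-t_n)/\lambda,\qquad b_n=Bt_n,\qquad \varepsilon_n=\langle v_n-Ay_n,t_n-y_n\rangle,$$
$$r_n=\big(\|x_n-y_n\|^2+\|b_n\|^2\big)^{1/2},\qquad \pi_n=\langle Ay_n,y_n-q\rangle+\langle b_n,t_n-q\rangle .$$
*Then*

(i) *$\varepsilon_n\ge0$, and $\langle v_n,y_n-y\rangle\ge\langle Ay_n,y_n-y\rangle-\varepsilon_n$ for all $y\in C$;*

(ii) *$\|t_n-y_n\|^2+2\lambda\varepsilon_n\le\lambda^2k^2\|x_n-y_n\|^2$;*

(iii) *$\langle Ay_n,y_n-q\rangle\ge0$, $\langle b_n,t_n-q\rangle\ge m_0\|b_n\|^2$, and $\sum_n(r_n^2+\pi_n)$ is bounded on compact subsets of $\Lambda$;*

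(iv) *$\|x_n-q\|^2$ decreases to $d(\gamma)+\|z(\gamma)-q\|^2$.*

*Proof.* By (3), $\langle v_n-Ay_n,t_n-y\rangle\ge0$ for all $y\in C$, which gives (i). Applying (3) to the definition of $y_n$, we get
$$\begin{aligned}\|t_n-y_n\|^2+2\lambda\varepsilon_n&=2\langle x_n-\lambda Ay_n-y_n,t_n-y_n\rangle-\|t_n-y_n\|^2\\&\le2\lambda\langle Ax_n-Ay_n,t_n-y_n\rangle-\|t_n-y_n\|^2,\end{aligned}$$
and (ii) follows.

The first two inequalities in (iii) hold because $q\in\Omega(A,C)$ and $Bq=0$. Together with (i) and (ii) they give
$$\begin{aligned}\|t_n-q\|^2&=\|x_n-q\|^2-2\lambda\langle v_n,y_n-q\rangle+\|t_n-y_n\|^2-\|x_n-y_n\|^2\\&\le\|x_n-q\|^2-2\lambda\langle Ay_n,y_n-q\rangle-(1-\lambda^2k^2)\|x_n-y_n\|^2,\\ \|x_{n+1}-q\|^2&\le\|t_n-q\|^2-\beta(2-\beta/m_0)\langle b_n,t_n-q\rangle .\end{aligned}$$
As $0<\beta<2m_0$, summation proves the rest of (iii). For (iv), expand $\|(x_n-z)+(z-q)\|^2$ and use $x_n\rightharpoonup z$. ∎

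Fix $m>0$. When points $x,y$ have been assigned values $x^*,y^*$, we write
$$[x,y]=\langle x^*-y^*,x-y\rangle-m\|x^*-y^*\|^2 .$$

**Lemma 2.2.** *Let $\mathcal G\subset H\times H$ be nonempty, and suppose that $[x,y]\ge0$ for all $(x,x^*),(y,y^*)\in\mathcal G$. Then $\mathcal G$ lies in the graph of an $m$-inverse strongly monotone mapping $H\to H$.*

*Proof.* We have $\|(x-2mx^*)-(y-2my^*)\|^2=\|x-y\|^2-4m[x,y]$. Hence $x\mapsto x-2mx^*$ is well defined and nonexpansive on a subset of $H$. By the Kirszbraun–Valentine theorem [15], it has a nonexpansive extension $V:H\to H$. Take $(I-V)/(2m)$. ∎

The letters $c$ and $M$ denote positive constants that may change from line to line.

## 3. CONTINUITY AND REALIZATION THEOREMS

We begin with a vector version of Baire's theorem that an upper semicontinuous function is a decreasing limit of continuous ones.

**Lemma 3.1.** *Let $(f,\varphi)$ be admissible on a nondegenerate compact interval $J$, and let $K$ be the closed convex hull of $f(J)$. There are bounded $C^\infty$ mappings $U:[1,\infty)\times J\to K$ and $\Phi:[1,\infty)\times J\to[0,\infty)$ such that*

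(i) *$\Phi(\tau,\theta)+\|U(\tau,\theta)-q\|^2$ is nonincreasing in $\tau$, for all $\theta\in J$ and $q\in K$;*

(ii) *$U(\tau,\theta)\to f(\theta)$ and $\Phi(\tau,\theta)\to\varphi(\theta)$ as $\tau\to\infty$, for each $\theta\in J$;*

(iii) *the partial derivatives of $U$ and $\Phi$ of order at most three are $O(\tau)$, uniformly in $\theta$.*

*Proof.* Let $\mathcal Q$ be the set of functions $\ell(q)=\phi+\|u-q\|^2$ on $K$, where $u\in K$ and $\phi\ge0$, with the uniform metric. The pair $(u,\phi)$ depends continuously on $\ell$, because $\phi=\min\ell$ and $\|u'-u\|^2=\ell'(u)-\min\ell'$. The set $\mathcal Q$ is convex: a convex combination $\sum c_i\ell_i$ corresponds to
$$u=\sum c_iu_i,\qquad \phi=\sum c_i\big(\phi_i+\|u_i-u\|^2\big).\tag{4}$$
Write $\ell\prec\ell'$ if $\inf_K(\ell'-\ell)>0$. Let $L(\theta)\in\mathcal Q$ correspond to $(f(\theta),\varphi(\theta))$. The difference of the two sides of (2) is affine and continuous in $q$, so (2) holds for all $q\in K$.

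We construct continuous mappings $L_j:J\to\mathcal Q$ with $L\prec L_{j+1}\prec L_j$ at every point of $J$. By boundedness, we can take $L_0$ to be constant. Given $L_j$ and $\xi\in J$, choose $0<\varepsilon_\xi<1/(j+1)$ with $L(\xi)+\varepsilon_\xi\prec L_j(\xi)$. By (2) and the continuity of $L_j$, the point $\xi$ has a neighborhood of radius less than $1/(j+1)$ on which
$$L(\theta)\prec L(\xi)+\varepsilon_\xi\prec L_j(\theta).$$
Take a finite subcover, with centers $\xi_i$, and a smooth partition of unity $\{\chi_i\}$ subordinate to it. Define
$$L_{j+1}(\theta)=\sum_i\chi_i(\theta)\big(L(\xi_i)+\varepsilon_{\xi_i}\big).$$
Only centers within $1/(j+1)$ of $\theta$ contribute to this sum. Thus (2), applied at the point $\theta$, shows that $L_j(\theta)\to L(\theta)$ uniformly on $K$.

Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Given numbers $\tau_0=1$ and $\tau_{j+1}\ge\tau_j+1$, let $(U,\Phi)$ correspond on $[\tau_j,\tau_{j+1}]\times J$ to
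$$L_j(\theta)+\chi\Big(\frac{\tau-\tau_j}{\tau_{j+1}-\tau_j}\Big)\big(L_{j+1}(\theta)-L_j(\theta)\big).$$
Then $U$ and $\Phi$ are bounded, and (i) and (ii) hold. By (4) they are smooth, and their derivatives of order at most three on the $j$th strip have a bound $M_j$ that does not depend on the choice of the $\tau_i$. Choosing $\tau_j\ge M_j$ for $j\ge1$ gives (iii). ∎

The first two theorems give the restrictions on $(z,d)$.

**Theorem 3.2.** *For every problem, $(z,d)$ is admissible on $\Lambda$. In particular,*
$$\limsup_{\gamma'\to\gamma}\big(d(\gamma')+\|z(\gamma')-z(\gamma)\|^2\big)\le d(\gamma).\tag{5}$$
*Thus $d$ is upper semicontinuous, and $z$ is continuous at each point of a dense $G_\delta$ set that contains every parameter of strong convergence.*

*Proof.* By Lemma 2.1(iv), $z$ and $d$ are bounded. Hence the closed convex hull $K\subset\mathcal F$ of $z(\Lambda)$ is weakly compact. Fix $\gamma$ and $\varepsilon>0$. The functions
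$$q\mapsto\|x_n(\gamma)-q\|^2-d(\gamma)-\|z(\gamma)-q\|^2$$
are affine and weakly continuous, and they decrease to $0$ on $K$. By Dini's theorem one of them, say the $N$th, is at most $\varepsilon/2$ on $K$. For $\gamma'$ near $\gamma$ and all $q\in K$, we then have
$$d(\gamma')+\|z(\gamma')-q\|^2\le\|x_N(\gamma')-q\|^2\le d(\gamma)+\|z(\gamma)-q\|^2+\varepsilon .$$
This is (2), and the choice $q=z(\gamma)$ gives (5).

By (5), $z$ is continuous wherever $d$ is. Since $d$ is nonnegative and upper semicontinuous, its points of continuity form a dense $G_\delta$ set containing its zeros. ∎

In particular, $z$ is continuous whenever $H$ is finite-dimensional.

**Theorem 3.3.** *For every problem, the restrictions of $z$ and $d$ to each ray are continuous. If $A$ or $I-S$ is 3-monotone, then $z$ and $d$ are continuous on $\Lambda$.*

*Proof.* Fix $\gamma\in\Lambda$ and $q\in\mathcal F$. Let $\gamma'$ range over a compact neighborhood of $\gamma$ in $\Lambda$, subject to $\theta(\gamma')=\theta(\gamma)$ if neither $A$ nor $B$ is 3-monotone. Primes refer to $\gamma'$. Fix $N\ge0$; the constants below do not depend on $\gamma'$ or $N$. As in semigroup theory [9, 14], we compare the two sequences on a common time scale. There are three steps.

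**Step 1.** *Choice of the time scale.* Put $\ell=1$. Put $\ell'=\beta'/\beta$ if $A$ is 3-monotone, and $\ell'=\lambda'/\lambda$ otherwise. Let
$$\mu=\lambda/\ell,\qquad\nu=\beta/\ell,\qquad\mu'=\lambda'/\ell',\qquad\nu'=\beta'/\ell'.$$
Then $|\mu-\mu'|+|\nu-\nu'|\le M|\gamma-\gamma'|$. Moreover, $\mu\ne\mu'$ can occur only if $A$ is 3-monotone, and $\nu\ne\nu'$ only if $B$ is.

Let $X(s)$, $s\ge0$, be the piecewise affine curve with $X(j\ell)=x_{N+j}$. On $(j\ell,(j+1)\ell)$, let $x,y,t,v,b,\varepsilon,r,\pi$ denote the iterates and the quantities of Lemma 2.1 with index $N+j$. Then $\dot X=-\mu v-\nu b$. Define $X'$ and the primed step functions in the same way, using $\ell'$. By Lemma 2.1(ii),
$$\|v\|+\|b\|+\|X-y\|+\|X-t\|\le Mr,\qquad 0\le\varepsilon\le Mr^2.\tag{6}$$

**Step 2.** *A differential inequality.* We claim that
$$\langle\mu v-\mu'v',y-y'\rangle\ge-\mu\varepsilon-\mu'\varepsilon'-|\mu-\mu'|(\pi+\pi').\tag{7}$$
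By symmetry, assume $\mu\ge\mu'$. By Lemma 2.1(i) and monotonicity, the left side is at least
$$(\mu-\mu')\langle Ay,y-y'\rangle-\mu\varepsilon-\mu'\varepsilon'.$$
If $\mu>\mu'$, then $A$ is 3-monotone, and so
$$\langle Ay,y-y'\rangle\ge-\langle Ay',y'-q\rangle+\langle Aq,y-q\rangle\ge-\pi'.$$
This proves (7). The same argument for $B$, followed by the bound $m_0\|b\|^2\le\pi$, gives
$$\begin{aligned}\langle\nu b-\nu'b',t-t'\rangle&\ge m_0\min\{\nu,\nu'\}\|b-b'\|^2-|\nu-\nu'|(\pi+\pi')\\&\ge m_0\nu\|b\|^2+m_0\nu'\|b'\|^2-Mrr'-2|\nu-\nu'|(\pi+\pi').\end{aligned}\tag{8}$$
Put
$$\Theta=\mu\varepsilon-\mu\langle v,X-y\rangle-\nu\langle b,X-t\rangle-m_0\nu\|b\|^2 .$$
In the derivative of $\frac12\|X-X'\|^2$, write $X-X'=(y-y')+(X-y)-(X'-y')$ in the terms containing $v,v'$. In the terms containing $b,b'$, do the same with $t,t'$ in place of $y,y'$. By (6)–(8), almost everywhere,
$$\frac12\frac{d}{ds}\|X-X'\|^2\le\Theta+\Theta'+Mrr'+M|\gamma-\gamma'|(\pi+\pi').\tag{9}$$

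**Step 3.** *Integration.* All terms on the right of (9) are integrable on $(0,\infty)$, by (6) and Lemma 2.1(iii). The mean of $X$ over $(j\ell,(j+1)\ell)$ is $x-\frac12(\lambda v+\beta b)$. The integral of $\Theta$ over this interval therefore equals
$$\lambda\varepsilon+\tfrac12\|t-y\|^2-\tfrac12\|x-y\|^2-\tfrac12\beta(\alpha-\kappa)\|b\|^2,$$
which is at most $-cr^2$ by Lemma 2.1(ii). The same holds for $\Theta'$ on its own intervals.

Put $\Sigma=\sum_{n\ge N}r_n^2$ and $\Sigma'=\sum_{n\ge N}(r_n')^2$. Integrating (9), we obtain
$$\limsup_{s\to\infty}\|X-X'\|^2\le\|x_N-x_N'\|^2-c\Sigma'+M\sqrt{\Sigma\Sigma'}+M|\gamma-\gamma'|.$$
The sum of the two middle terms is at most a constant times $\Sigma$. Since $x_{n+1}-x_n\to0$, we have $X(s)\rightharpoonup z$ and $\|X(s)-z\|^2\to d$, and likewise for $X'$. Consequently,
$$\|z-z'\|^2+\big(\sqrt d-\sqrt{d'}\big)^2\le\|x_N-x'_N\|^2+M\sum_{n\ge N}r_n^2+M|\gamma-\gamma'|.$$
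Only the tail of the fixed sequence appears here. Let $\gamma'\to\gamma$, and then let $N\to\infty$. ∎

The zero mapping is 3-monotone, so Theorem 3.3 covers Korpelevich's method ($S=I$) and Mann's method ($A=0$). Our main theorem shows that, for the combined method, admissibility is the only restriction across the rays.

**Theorem 3.4.** *Let $J\subset(0,\infty)$ be a nondegenerate compact interval, and let $(f,\varphi)$ be an admissible pair on $J$, with $f$ taking values in a Hilbert space $E$. Let $0<a<b<1/k$. Then there is a problem with $C=H\supset E$, with $A$ inverse strongly monotone and with $S$ firmly nonexpansive, such that*
$$z(\gamma)=f(\theta(\gamma)),\qquad d(\gamma)=\varphi(\theta(\gamma))$$
*for all $\gamma=(\lambda,\alpha)\in\Lambda$ with $\lambda\in[a,b]$ and $\theta(\gamma)\in J$.*

We prescribe the iterates and then extend the operators by Lemma 2.2, a device that goes back to [6]. Here a two-parameter family of orbits has to come from one pair of operators and one starting point. The iterates carry a Gaussian bump, which $A$ moves along one axis and $I-S$ along another. Different ratios $\theta$ send the bump to infinity in different directions, and the decay of its amplitude is used to steer the $E$-component.

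*Proof.* Put $m=\max\{1,1/k\}$, and take $K,U,\Phi$ from Lemma 3.1. We proceed in five steps.

**Step 1.** *A family of states.* On the convex set
$$D=\{p\in\mathbb R^3:\ p_1\ge3,\ (p_2/p_1)^3\in J,\ a\le p_3\le b\}$$
define the functions
$$\tau=\log p_1,\qquad\theta=(p_2/p_1)^3,\qquad\lambda=p_3,\qquad\beta=\theta\lambda .$$
The derivatives of $\tau$ and $\theta$ of order $j\ge1$ are $O(p_1^{-j})$.

We write $\widetilde O(s^{-j})$ for a quantity bounded in norm by $Ms^{-j}(\log s)^M$. Let $\mathcal S_j$ be the class of $C^1$ mappings on $D$ that, together with their first derivatives, are $\widetilde O(p_1^{-j})$. For $p,p'\in D$ put
$$s=\min\{p_1,p_1'\},\qquad\delta=\min\{1,|p-p'|\}.$$
A prime now denotes evaluation at $p'$, and $\Delta F=F(p)-F(p')$. By the mean value inequality,
$$\Delta F=\widetilde O(s^{-j})\,\delta\qquad\text{for }F\in\mathcal S_j,\ j>0.\tag{10}$$

Define $e(p)\in L^2(\mathbb R^3)$ by $e(p)(\xi)=(2/\pi)^{3/4}\exp(-|\xi-p|^2)$. The mapping $e$ is smooth with bounded derivatives, and $e(p)\rightharpoonup0$ as $|p|\to\infty$. Moreover,
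$$\langle e,e'\rangle=\exp(-|p-p'|^2/2),\qquad\langle\partial_ie,e'\rangle=-(p_i-p_i')\langle e,e'\rangle.\tag{11}$$
Put $R(\tau,\theta)=(\Phi(\tau,\theta)+1/\tau)^{1/2}$, and define on $D$
$$u=U(\tau,\theta),\qquad\rho=R(\tau,\theta),\qquad G=(u,\rho e)\in E\oplus L^2(\mathbb R^3).$$
Then $\tau^{-1/2}\le\rho\le M$. By Lemma 3.1(iii), the derivatives of $u$ and $\rho$ of orders one to three are $\widetilde O(p_1^{-1})$. So $G$ and its derivatives up to order three are bounded, and $\|\Delta G\|\le M\delta$.

Next put
$$\omega=\frac1{3(p_1^3+p_2^3)},\qquad g=-\omega\,\partial_\tau U,\qquad h=-\omega\,\partial_\tau R,$$
$$T_i=\Big(g,\ he-\frac{\rho}{3p_i^2}\,\partial_ie\Big),\qquad i=1,2.$$
Then $g,h\in\mathcal S_3$, $T_i\in\mathcal S_2$ and $\|T_i\|\le Mp_1^{-2}$. Lemma 3.1(i) gives $\partial_\tau(R^2+\|U-q\|^2)\le-\tau^{-2}$, whence
$$h\rho+\langle g,u-q\rangle\ge\frac{\omega}{2\tau^2}\ge\frac{c}{p_1^3\log^2p_1},\qquad q\in K.\tag{12}$$
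Taking $q=u$ shows that $h\ge cp_1^{-3}(\log p_1)^{-2}$.

One iteration will move $p$ to the point $p^+=p+\sigma\in D$, where
$$\sigma=\big((1+\lambda p_1^{-3})^{1/3}-1\big)(p_1,p_2,0).$$
The leading part of $\sigma$ is
$$\sigma_0=\frac{\lambda}{3p_1^3}(p_1,p_2,0)=\Big(\frac\lambda{3p_1^2},\frac\beta{3p_2^2},0\Big).$$
Indeed, $\sigma\in\mathcal S_2$ and $\sigma-\sigma_0\in\mathcal S_5$. Along $\sigma_0$, the derivative of $\theta$ is $0$ and that of $\tau$ is $(\lambda+\beta)\omega$. Hence $-\mathrm dG(p)\sigma_0=\lambda T_1+\beta T_2$. Taylor's formula now gives
$$G(p)-G(p^+)=\lambda T_1+\beta T_2+\mathcal E,\tag{13}$$
where
$$\mathcal E=-\mathrm dG(p)(\sigma-\sigma_0)-\int_0^1(1-r)\,\mathrm d^2G(p+r\sigma)(\sigma,\sigma)\,dr\ \in\ \mathcal S_4 .$$

**Step 2.** We claim that, for $i=1,2$ and all $p,p'\in D$ with $s$ sufficiently large,
$$\langle\Delta T_i,\Delta G\rangle\ge s^{-7/2}\delta^2.\tag{14}$$
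By (11), the terms containing $\partial_ie$ contribute
$$\rho\rho'\langle e,e'\rangle(p_i-p_i')\Big(\frac1{3(p_i')^2}-\frac1{3p_i^2}\Big)\ge0 .$$
The remaining contribution is
$$\mathcal I=\langle\Delta g,\Delta u\rangle+h\rho+h'\rho'-\langle e,e'\rangle(h\rho'+h'\rho).$$

Suppose first that $|p-p'|\ge\log s$, so that $\delta=1$. Apply (12) at $p$ with $q=u'$, and at $p'$ with $q=u$. This gives
$$\mathcal I\ge cs^{-3}(\log s)^{-2}-M\exp\big(-\tfrac12\log^2s\big),$$
which implies (14) for large $s$.

Suppose next that $|p-p'|<\log s$. Then $|p-p'|\le\delta\log s$ and $p_1,p_1'\le2s$. Write
$$\mathcal I=\langle\Delta g,\Delta u\rangle+\Delta h\,\Delta\rho+(1-\langle e,e'\rangle)(h\rho'+h'\rho).$$
Here $\Delta u$ and $\Delta\rho$ are $\widetilde O(s^{-1})\delta$, while $\Delta g$ and $\Delta h$ are $\widetilde O(s^{-3})\delta$. Also $1-\langle e,e'\rangle\ge\delta^2/3$. The lower bounds for $h$ and $\rho$ yield
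$$\mathcal I\ge\big(cs^{-3}(\log s)^{-5/2}-\widetilde O(s^{-4})\big)\delta^2,$$
and (14) follows again.

**Step 3.** *Values of the operators at late times.* The mapping $A$ is evaluated at both $x_n$ and $y_n$. We add one coordinate to keep these two kinds of points apart. Let
$$H_1=E\oplus L^2(\mathbb R^3)\oplus\mathbb R,\qquad w=p_1^{-2},\qquad\eta=a/(4m).$$
Define the following mappings from $D$ to $H_1$:
$$\begin{aligned}X&=(G,0),&X^*&=(T_1,w),\\ Y&=X-\lambda X^*,&Y^*&=(T_1,(1-\eta)w),\\ Z&=X-\lambda Y^*,&Z^*&=\big(T_2+\mathcal E/\beta,\ -(1-\eta)w/\theta\big).\end{aligned}$$
By (13),
$$Z(p)-\beta Z^*(p)=X(p^+).\tag{15}$$
We claim that there is $s_0\ge3$ such that, in the notation of Lemma 2.2,
$$[X,X'],\quad[Y,Y'],\quad[X,Y'],\quad[Z,Z']\quad\text{are nonnegative whenever }s\ge s_0.\tag{16}$$

The mappings $X^*$, $Y^*$, $Z^*$, $Y-X$ and $Z-X$ belong to $\mathcal S_2$, and $\mathcal E/\beta\in\mathcal S_4$. By (10), each of $[X,X']$, $[Y,Y']$ and $[Z,Z']$ equals
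$$\langle\Delta T_i,\Delta G\rangle+\widetilde O(s^{-4})\delta^2,$$
with $i=1,1,2$, respectively. By (14), these brackets are nonnegative for large $s$.

For the mixed bracket, note that
$$X-Y'=(\Delta G+\lambda'T_1',\ \lambda'w'),\qquad X^*-(Y^*)'=(\Delta T_1,\ \Delta w+\eta w').$$
We have $\|T_1'\|\le Mw'$ and $\lambda'\eta-2m\eta^2\ge a\eta/2$. Therefore
$$\begin{aligned}[X,Y']&\ge\langle\Delta T_1,\Delta G\rangle-Mw'\|\Delta X^*\|+\tfrac12a\eta(w')^2-2m\|\Delta X^*\|^2\\&\ge\langle\Delta T_1,\Delta G\rangle-M\|\Delta X^*\|^2 .\end{aligned}$$
Since $\|\Delta X^*\|^2=\widetilde O(s^{-4})\delta^2$, (14) completes the proof of (16).

**Step 4.** *A common starting point.* In this step the parameter $(\lambda,\beta)$ ranges over the compact set
$$\Pi=\{(\lambda,\beta):a\le\lambda\le b,\ \beta/\lambda\in J\}.$$
Choose $N\ge2$ with $(Na)^{1/3}\ge s_0$. For $n\ge N$ put
$$p^{(n)}=\big((n\lambda)^{1/3},(n\beta)^{1/3},\lambda\big)\in D.$$
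Then $(p^{(n)})^+=p^{(n+1)}$.

For $n\ge N$, let $\hat x_n,\hat y_n,\hat t_n$ be the values of $X,Y,Z$ at $p^{(n)}$, and let $\hat x_n^*,\hat y_n^*,\hat t_n^*$ be those of $X^*,Y^*,Z^*$. For $0\le n<N$, let all six vectors be zero, except that
$$\hat t^*_{N-1}=-\hat x_N/\beta .$$
These vectors are uniformly bounded. By (15), for all $n\ge0$ they satisfy the relations
$$y_n=x_n-\lambda x_n^*,\qquad t_n=x_n-\lambda y_n^*,\qquad x_{n+1}=t_n-\beta t_n^*.\tag{17}$$
Brackets involving an index $n<N$ may be negative. We correct this with a second component.

Choose $\epsilon>0$ so small that $4m\epsilon\le1$, and that $2\epsilon\lambda<1$ and $2\epsilon\beta<1$ on $\Pi$. In $H_2=L^2([\epsilon,2\epsilon]^2)$, with variables $\xi_1,\xi_2$, put $P=1-\lambda\xi_1+\lambda^2\xi_1^2$ and
$$\tilde x_n=P^n(1-\beta\xi_2)^n,\qquad\tilde y_n=(1-\lambda\xi_1)\tilde x_n,\qquad\tilde t_n=P\tilde x_n,$$
$$\tilde x_n^*=\xi_1\tilde x_n,\qquad\tilde y_n^*=\xi_1\tilde y_n,\qquad\tilde t^*_n=\xi_2\tilde t_n .$$
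These also satisfy (17). Since $\xi_i-m\xi_i^2\ge\epsilon/2$, two points $F_1,F_2\in H_2$ whose values are given by the same multiplier $\xi_i$ satisfy
$$[F_1,F_2]\ge\tfrac\epsilon2\|F_1-F_2\|^2.\tag{18}$$

As $(\lambda,\beta)$ ranges over $\Pi$, each of $\tilde x_n,\tilde y_n,\tilde t_n$ traces a compact subset of $H_2$, which we call a *layer*. These layers consist of nonzero polynomials of degrees $3n$, $3n+1$ and $3n+2$, respectively, so distinct layers are disjoint. They also tend uniformly to $0$ as $n\to\infty$. Hence the layers with $n<N$ have distance at least $c>0$ from all other layers.

Furthermore, the linear part of the polynomial $\tilde t_{N-1}$ is $-N\lambda\xi_1-(N-1)\beta\xi_2$. All norms on polynomials of degree at most $3N$ are equivalent, so
$$\|\tilde t_{N-1}(\lambda,\beta)-\tilde t_{N-1}(\lambda',\beta')\|\ge c\,|(\lambda,\beta)-(\lambda',\beta')|.\tag{19}$$

Let $H=H_1\oplus H_2$. For $W>0$ put $x_n=(\hat x_n,W\tilde x_n)$, and define the other five vectors in the same way. Then (17) holds, and $x_0$ does not depend on the parameter. Let $\mathcal G_A$ consist of all pairs $(x_n,x_n^*)$ and $(y_n,y_n^*)$, and let $\mathcal G_B$ consist of all pairs $(t_n,t_n^*)$, where $n\ge0$ and $(\lambda,\beta)\in\Pi$.

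We show that, for $W$ large, all brackets within $\mathcal G_A$ and within $\mathcal G_B$ are nonnegative. Each bracket is the sum of an $H_1$-part and an $H_2$-part, and the latter is nonnegative by (18). There are three cases.

(a) Both indices are at least $N$. Then the $H_1$-part is nonnegative by (16).

(b) The points come from different layers, and one index is less than $N$. Then the $H_1$-part is at least $-M$, and the $H_2$-part is at least $cW^2$.

(c) The points come from the same layer, with index less than $N$. Then the $H_1$-part vanishes, except on the layer of $t_{N-1}$. There it is at least $-M|(\lambda,\beta)-(\lambda',\beta')|^2$, because $\hat t^*_{N-1}$ is Lipschitz on $\Pi$. By (18) and (19), the $H_2$-part is at least $cW^2|(\lambda,\beta)-(\lambda',\beta')|^2$.

The constants do not depend on $W$, so one large $W$ serves in all cases.

**Step 5.** *Conclusion.* By Lemma 2.2, $\mathcal G_A$ and $\mathcal G_B$ lie in the graphs of $m$-inverse strongly monotone mappings $A,B:H\to H$. By the choice of $m$, the mapping $A$ is $k$-Lipschitz and $S=I-B$ is firmly nonexpansive. In particular, $S$ is a $\kappa$-strict pseudo-contraction. By (17), our sequences are those generated by (1) with $C=H$ and $\alpha=1-\beta$.

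Identify $E$ with its copy in $H$, and put $\theta=\beta/\lambda$. Lemma 3.1(ii) gives $u(p^{(n)})\to f(\theta)$ and $\rho(p^{(n)})^2\to\varphi(\theta)$. Since $e(p^{(n)})\rightharpoonup0$ and $\tilde x_n\to0$, we conclude that
$$x_n\rightharpoonup f(\theta),\qquad\|x_n-f(\theta)\|^2\to\varphi(\theta).$$
Finally, $Ax_n\to0$, $Bt_n\to0$ and $t_n-x_n\to0$. By demiclosedness, $f(\theta)\in A^{-1}0\cap F(S)=\mathcal F$. Thus $\mathcal F\neq\emptyset$, and the data form a problem. ∎

Together, the three theorems give the following characterization.

**Theorem 3.5.** *Let $\Gamma\subset\Lambda$ be compact and connected, with more than one point.*

(i) *The restriction $z|_\Gamma$ is continuous for every problem if and only if $\Gamma$ lies on a ray.*

(ii) *Suppose that $\Gamma$ meets each ray at most once. Let $E$ be a Hilbert space, $f:\Gamma\to E$ and $\varphi:\Gamma\to[0,\infty)$. Then $(f,\varphi)=(z,d)|_\Gamma$ for some problem with $H\supset E$ if and only if $(f,\varphi)$ is admissible.*

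*Proof.* (i) Sufficiency is Theorem 3.3. If $\Gamma$ lies on no ray, then $J=\theta(\Gamma)$ is a nondegenerate compact interval. Let $f=\varphi$ be the characteristic function of one point of $J$. Then $\varphi+|f-q|^2$ equals $2f$ for $q=0$ and equals $1$ for $q=1$, so the pair is admissible. Theorem 3.4 gives a problem for which $z$ takes exactly two values on the connected set $\Gamma$.

(ii) Necessity follows from Theorem 3.2. For sufficiency, note that $\theta$ maps $\Gamma$ homeomorphically onto a compact interval. Transfer $(f,\varphi)$ to this interval and apply Theorem 3.4. ∎

**Remark.** Theorem 3.4 also applies on two-dimensional compact rectangles of parameters, but only to pairs that are constant on rays. We do not classify the pairs on such a rectangle that vary along the rays as well.

## 4. APPLICATIONS

We now make the characterization explicit when only one of the two parameters varies. The function class in part (i) below is a classical subclass of the first Baire class; see [7].

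**Theorem 4.1.** *Fix $\lambda\in(0,1/k)$ and a nondegenerate compact interval $I_0\subset(\kappa,1)$.*

(i) *A mapping $f:I_0\to\mathbb R^l$ equals $z(\lambda,\cdot)$ on $I_0$, for some problem with $H\supset\mathbb R^l$, if and only if each coordinate of $f$ is a difference of two bounded upper semicontinuous functions.*

(ii) *A subset of $I_0$ is, for some problem, the set of those $\alpha\in I_0$ for which $x_n(\lambda,\alpha)$ converges strongly if and only if it is a $G_\delta$ set.*

*The same statements hold on every set $\Gamma$ as in Theorem 3.5(ii). In particular, they hold when $\alpha$ is fixed and $\lambda$ ranges over a nondegenerate compact subinterval of $(0,1/k)$.*

*Proof.* We apply Theorem 3.5(ii) to $\Gamma=\{\lambda\}\times I_0$. The argument for other $\Gamma$ is identical.

(i) Let $(f,\varphi)$ be admissible. For $q\in f(I_0)$, the function $L_q=\varphi+\|f-q\|^2$ is bounded and upper semicontinuous. For $q,q'\in f(I_0)$, the function $2\langle f,q'-q\rangle$ differs from $L_q-L_{q'}$ by a constant. Also, $\langle f,v\rangle$ is constant if $v$ is orthogonal to all the vectors $q'-q$. Differences of bounded upper semicontinuous functions form a vector space, so every coordinate of $f$ is such a difference.

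Conversely, let $f_i=g_i-h_i$, with $g_i$ and $h_i$ bounded and upper semicontinuous. Put $R=\sup\|f\|$ and
$$\varphi=M+2R\sum_i(g_i+h_i)-\|f\|^2,$$
where $M$ is so large that $\varphi\ge0$. For $q\in f(I_0)$,
$$\varphi+\|f-q\|^2=M+\|q\|^2+2\sum_i\big((R-q_i)g_i+(R+q_i)h_i\big).$$
The coefficients $R\pm q_i$ lie in $[0,2R]$, so (2) holds.

(ii) The zero set of the nonnegative upper semicontinuous function $d$ is a $G_\delta$ set. Conversely, let $O_1,O_2,\dots$ be open in $I_0$. Put $f=0$ and $\varphi=\sum_j2^{-j}\mathbf 1_{I_0\setminus O_j}$. Then $\varphi$ is upper semicontinuous, so the pair is admissible, and the zero set of $\varphi$ is $\bigcap_jO_j$. ∎

**Remark.** If $f:I_0\to[0,1]$ is upper semicontinuous, then $(f,\,2f-f^2)$ is admissible, because
$$2f-f^2+(f-q)^2=2(1-q)f+q^2 .$$
Taking $f(i/j)=1/j$ for fractions in lowest terms, and $f=0$ at irrational points, gives the example in the introduction. On the other hand, no problem has strong convergence for exactly the rational weights in $I_0$, since these do not form a $G_\delta$ set.

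Our last application concerns the resolvent form of the method, considered in [5, Theorem 4.2].

**Theorem 4.2.** *Fix $r>0$ and take $\kappa=0$. Consider problems with $C=H$ and $S=(I+rT)^{-1}$, where $T:H\to2^H$ is maximal monotone and $A^{-1}0\cap T^{-1}0\ne\emptyset$.*

(i) *If $T$ is the subdifferential of a proper lower semicontinuous convex function, then $z$ is continuous on $\Lambda$, and the parameters of strong convergence form a relatively closed subset of $\Lambda$. This applies in particular when $S$ is a metric projection.*

(ii) *If arbitrary maximal monotone $T$ are allowed, then the characterizations in Theorems 3.5 and 4.1 remain valid within this class of problems.*

*Proof.* (i) If $T=\partial\psi$, then $I-S$ is the gradient of the convex function
$$x\mapsto\min_y\big\{r\psi(y)+\tfrac12\|x-y\|^2\big\};$$
see [1]. Hence $I-S$ is 3-monotone, and Theorem 3.3 shows that $z$ and $d$ are continuous.

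(ii) By Minty's theorem (see [1]), a firmly nonexpansive mapping $S:H\to H$ equals $(I+rT)^{-1}$ for the maximal monotone operator $T=r^{-1}(S^{-1}-I)$. Thus every problem constructed in Theorem 3.4 belongs to this class. ∎
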